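# The critical return-time moment for maximum likelihood in partially observed Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially observed Markov chain whose kernel depends smoothly on a $d$-dimensional parameter. We ask how fast the chain must reach equilibrium for the maximum likelihood estimator (MLE) to be consistent when nothing is assumed about the filter. The answer depends on $d$. For hidden Markov models (HMMs), a return-time moment of order $\max(1,d/2)$ yields strong equivalence-class consistency. The order becomes $1+d/2$ if the stationary likelihood is maximized. These results hold even when the asymptotic normalized log-likelihood is constant. Both conditions are exact: every aperiodic return-time law with finite mean that lacks the required moment occurs in a smooth HMM whose MLE is almost surely inconsistent. Thus, from a fixed initial state, the rate of ergodicity is irrelevant if and only if $d\le2$.

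*Keywords:* consistency, hidden Markov models, maximum likelihood, return times, sequential tests, subgeometric ergodicity.

## 1. Introduction

Consistency of the MLE in a time series model is usually proved on the exponential scale. One shows that the normalized log-likelihood is asymptotically smaller at a wrong parameter than at the true parameter $\theta_\star$, and concludes by compactness. Following Leroux [13], a parameter is wrong if it lies outside the class $[\theta_\star]$ of parameters that give the observations their true stationary law.

For partially observed Markov chains, Douc, Roueff and Sim [9] derive this strict inequality from two assumptions: the complete chain has a unique invariant law, and the filter run with a wrong parameter has a stationary regime. No rate of ergodicity enters their argument. *Does the rate remain irrelevant once the assumption on the filter is removed?*

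We show that it does for one or two parameters, and that it does not for three or more. Consider smooth HMMs with $d$ parameters in which the return time $\tau$ to some state has a given aperiodic law with finite mean. Theorem 8 gives the following criteria.

| Likelihood being maximized | The MLE is strongly consistent in all these models if and only if |
|---|---|
| started from that state | $\mathbb E[\tau^{d/2}]<\infty$ |
| started from the invariant law | $\mathbb E[\tau^{1+d/2}]<\infty$ |

Recall that a moment of order $r$ gives convergence to equilibrium at rate $o(n^{1-r})$ [16].

The exponents have a simple explanation. During one long excursion, a wrong model may imitate the data, at a cost of $\mathbb P(\tau>n)$. Maximization then selects the best of about $n^{d/2}$ statistically distinguishable parameters. Under the invariant law, a long initial excursion is about $n$ times more likely. In particular, the choice of initial law is not innocuous: with a single parameter, the stationary MLE can fail in a model where the conditional MLE is consistent.

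For HMMs on general spaces, the closest results are those of Douc, Moulines, Olsson and van Handel [7] and of Douc and Moulines [6]. The former assumes exponential separation of the observation laws and verifies it for $V$-uniformly ergodic chains. The latter obtains forgetting of the filter from local Doeblin sets, and is combined in [9] with unique ergodicity. The Bayesian results of [8] also work on the exponential scale. These papers need less regularity in the parameter than we do, but their methods cannot reach the following variant of the polynomially ergodic example of [9].

**Example 1.** Let $\varphi$ be a bounded measurable function on $[0,\infty)$ and let
$$X_k=(X_{k-1}+U_k-m)^+,\qquad Y_k=a\,\varphi(X_k)+V_k ,$$
where $(U_k)$ and $(V_k)$ are independent i.i.d. sequences, $U_1$ is centered, $m>0$ and $\theta=(m,a)$. For $\varphi=\mathbf 1_{\{0\}}$, one observes a noisy indicator that a queue is empty. If $U_1$ has a polynomial tail and $a_\star=0$, then *every* parameter maximizes the asymptotic normalized log-likelihood. Proposition 6 shows that the MLE is nevertheless equivalence-class consistent, with no moment of $U_1$ beyond the first.

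Several ingredients are classical. Tests are used to bound likelihood ratios in [18] and [7], and vanishing divergence rates between distinct ergodic processes are studied in [14]. The factor $n^{d/2}$ is the parametric complexity of Shtarkov [19] and Rissanen [17]. Controlling a likelihood field by moments of order related to $d$ is the method of Ibragimov and Has'minskii [11]. Our moment bound for a first passage time is of the type proved by Gut [10] for random walks. What yields the exact threshold is to stop the derivatives of the complete-data likelihood at a sequential test. Inconsistent MLEs have long been known in irregular models [1]. Ours are smooth, and coincide near $\theta_\star$ with i.i.d. coin tossing.

Section 2 contains the general bound on the likelihood ratio (Theorem 1). Section 3 applies it to HMMs and to Example 1. Section 4 proves that the moment conditions are necessary. Two martingale estimates are deferred to Appendix A.

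## 2. A general approach to consistency

### 2.1. General setting and notation

Let $\mathsf X,\mathsf Y$ be Borel spaces and $\mathsf Z=\mathsf X\times\mathsf Y$. A *box* is a product of nondegenerate compact intervals, and the parameter set $\Theta\subset\mathbb R^d$ is a box. The chain $Z_n=(X_n,Y_n)$ has kernel
$$K^\theta(z;\mathrm dz')=k^\theta(z;z')\,\Lambda(z;\mathrm dx')\,\nu(\mathrm dy'),\qquad z'=(x',y'). \tag{2.1}$$
Here $\Lambda$ is a probability kernel, $\nu$ is $\sigma$-finite, and $k^\theta(z;z')$ is positive and jointly measurable. This is a partially dominated model in the sense of [9]. Since $\Lambda$ does not depend on $\theta$, observation-driven models with a parameter-dependent update are not included.

We write $\mathbb P^\theta_\xi$ for the law of the chain with $Z_0\sim\xi$, and $\tilde{\mathbb P}^\theta_\xi$ for the law of $Y_{1:\infty}$. Put $L_n^\theta=\prod_{i=1}^nk^\theta(z_{i-1};z_i)$. The density of $Y_{1:n}$ is
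$$p^\theta_\xi(y_{1:n})=\int L_n^\theta\;\xi(\mathrm dz_0)\prod_{i=1}^n\Lambda(z_{i-1};\mathrm dx_i).$$

**(A-1)** Each $K^\theta$ has exactly one invariant probability $\pi^\theta$.

We omit the subscript $\xi$ when $\xi=\pi^\theta$. By uniqueness, $\mathbb P^\theta$ is ergodic. Set $[\theta_\star]=\{\theta:\tilde{\mathbb P}^\theta=\tilde{\mathbb P}^{\theta_\star}\}$.

A *conditional MLE* $\hat\theta_{\xi,n}$ is any estimator at which $p_\xi^\theta(Y_{1:n})$ is at least half its supremum over $\Theta$. A *stationary MLE* $\hat\theta_n$ is defined in the same way from $p^\theta(Y_{1:n})$. All our statements, positive and negative, hold for every such choice, and in particular for exact maximizers. An estimator is *consistent at $\theta_\star$* if its distance to $[\theta_\star]$ tends to zero $\tilde{\mathbb P}^{\theta_\star}$-a.s.

The next two assumptions involve an exponent $r\ge1$. For $S\subset\{1,\dots,d\}$, let $\partial_S=\prod_{i\in S}\partial/\partial\theta_i$ and $s_S^\theta=\partial_Sk^\theta/k^\theta$.

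**(A-2)** The partial derivatives of $\theta\mapsto k^\theta(z;z')$ of order at most one in each coordinate exist and are continuous. There is a measurable $W:\mathsf Z\to[1,\infty)$ such that, for all $\theta$, $z$ and $S$,
$$\int|s_S^\theta(z;z')|^{2r}\,K^\theta(z;\mathrm dz')\le W(z)^{r|S|}.$$

Given a measurable $C\subset\mathsf Z$, put $\tau=\inf\{n\ge1:Z_n\in C\}$. Put also $\Gamma_n=\sum_{i=0}^{n-1}W(Z_i)$, so that $\Gamma_n\ge n$.

**(A-3)** There is a set $C$ with the following properties.

(a) For each $\theta$, $\pi^\theta(C)>0$ and $C$ is small. That is, $(K^\theta)^{m_0}(z;\cdot)\ge\epsilon\mu$ for all $z\in C$, where $m_0\ge1$, $\epsilon>0$ and the probability $\mu$ may depend on $\theta$.

(b) $M:=\sup_{\theta}\sup_{z\in C}\big(\mathbb E_z^\theta[\Gamma_\tau^r]\big)^{1/r}<\infty$.

We call $\xi$ *admissible* if $\sup_\theta\mathbb E^\theta_\xi[\Gamma_\tau^r]<\infty$. When $W$ is constant, as in all our examples, these conditions just bound the $r$-th moment of $\tau$.

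The last assumption is used only for the stationary likelihood.

**(A-4)** Either $\Lambda(z;\cdot)$ and $k^\theta(z;\cdot)$ do not depend on $z\in C$, or there is a finite measure $\bar\pi$ on $C$ with $\pi^\theta(\cdot\cap C)\le\bar\pi$ for all $\theta$.

Throughout, $c$ denotes a positive constant whose value may change.

### 2.2. Main result

**Theorem 1.** *Assume (A-1)–(A-3) with $r\ge\max(1,d/2)$. Let $\theta_\star\in\Theta$ and let $F\subset\Theta\setminus[\theta_\star]$ be compact.*

*(i) For every admissible $\xi$,*
$$\sup_{\theta\in F}\frac{p_\xi^\theta(Y_{1:n})}{p^{\theta_\star}(Y_{1:n})}=o\big(n^{d/2-r}\big),\qquad\tilde{\mathbb P}^{\theta_\star}\text{-a.s.}$$
*If moreover $\tilde{\mathbb P}^{\theta_\star}\ll\tilde{\mathbb P}^{\theta_\star}_\xi$, then $\hat\theta_{\xi,n}$ is consistent at $\theta_\star$.*

*(ii) If $r\ge1+d/2$ and (A-4) holds, then*
$$\sup_{\theta\in F}\frac{p^\theta(Y_{1:n})}{p^{\theta_\star}(Y_{1:n})}=o\big(n^{1+d/2-r}\big),\qquad\tilde{\mathbb P}^{\theta_\star}\text{-a.s.},$$
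*and $\hat\theta_n$ is consistent at $\theta_\star$.*

The proof rests on two lemmas. The first concerns the normalized derivatives $H^\theta_{S,n}=\partial_SL_n^\theta/L_n^\theta$, evaluated along the chain, which go back to Bhattacharyya [3]. Below, $\|\cdot\|_p$ is the norm of $L^p(\mathbb P_\xi^\theta)$.

**Lemma 2.** *Assume (A-2).*

*(a) For all $z,\theta,\theta'$,*
$$\int|k^\theta(z;z')-k^{\theta'}(z;z')|\,\Lambda(z;\mathrm dx')\nu(\mathrm dy')\le W(z)^{1/2}|\theta-\theta'|_1 .$$

*(b) If $1\le|S|\le2r$, then for all $\theta$, $\xi$ and every stopping time $\rho$ of $(Z_n)$,*
$$\Big\|\sup_{n\le\rho}|H^\theta_{S,n}|\Big\|_{2r/|S|}\le c\,\|\Gamma_\rho\|_r^{|S|/2},$$
*where $c$ depends only on $r$ and $d$.*

This is proved in Section A.1. The second lemma, proved in Sections 2.3 and A.2, provides a test that can run forever under $\theta_\star$ but stops quickly near a wrong parameter.

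**Lemma 3.** *Assume (A-1)–(A-3). Let $\xi$ be admissible and $\theta_0\notin[\theta_\star]$. There are a box $B\subset\Theta$, which is a neighborhood of $\theta_0$ in $\Theta$, and stopping times $T_1,T_2,\dots$ on the space of observation sequences, with the following properties.*

*(a) $\tilde{\mathbb P}^{\theta_\star}(T_b=\infty\text{ for some }b)=1$.*

*(b) For each $b$ there is a stopping time $\rho\ge\tau$ of $(Z_n)$, not depending on $\theta$, such that $\sup_{\theta\in B}\mathbb E_\xi^\theta[\Gamma_\rho^r]<\infty$ and*
$$m+T_b(Y_{m+1:\infty})\le\rho\qquad\text{for all }0\le m<\tau .$$

*Proof of Theorem 1.* We treat both parts together. In case (i), set $\mathcal M=\{0\}$ and $\zeta=r-d/2$. In case (ii), set $\mathcal M=\{0,1,2,\dots\}$ and $\zeta=r-1-d/2$. In that case, let $\xi$ be a Dirac mass in $C$ or the normalization of $\bar\pi$, according to the alternative in (A-4). This $\xi$ is admissible by (A-3).

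By compactness, it suffices to prove the bounds with $F$ replaced by a box $B$ from Lemma 3.

*Step 1: an envelope for the likelihood.* For $m\ge0$, define a function of $n$ observations by
$$\bar p_m(y_{m+1:m+n})=\int\mathbf 1\{z_1,\dots,z_m\notin C\}\,\sup_{\theta\in B}L^\theta_{m+n}\;\xi(\mathrm dz_0)\prod_{i=1}^{m+n}\Lambda(z_{i-1};\mathrm dx_i)\prod_{i=1}^m\nu(\mathrm dy_i),$$
and put $\bar p=\sum_{m\in\mathcal M}\bar p_m$. In case (i), clearly $p^\theta_\xi\le\bar p$ for $\theta\in B$. In case (ii), Kac's formula and (A-4) give, for $\theta\in B$,
$$p^\theta(y_{1:n})=\sum_{m\ge0}\int_C\pi^\theta(\mathrm dz)\,\mathbb E_z^\theta\big[\mathbf 1\{\tau>m\}\,p^\theta_{Z_m}(y_{1:n})\big]\le c\,\bar p(y_{1:n}).$$

On an interval $I$ we have $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$. Applying this in each coordinate yields
$$\sup_{\theta\in B}L^\theta_n\le c\sum_S\int_B|H^\theta_{S,n}|\,L_n^\theta\,\mathrm d\theta, \tag{2.2}$$
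with $c$ depending only on $B$. Hence, for every measurable $E\subset\mathsf Y^n$,
$$\int_E\bar p_m\,\mathrm d\nu^{\otimes n}\le c\sum_S\int_B\mathbb E_\xi^\theta\big[|H^\theta_{S,m+n}|\,\mathbf 1\{\tau>m\}\,\mathbf 1_E(Y_{m+1:m+n})\big]\,\mathrm d\theta. \tag{2.3}$$

*Step 2: stopping.* Fix $b$, $\delta>0$ and $n_0\ge1$. For $n\ge n_0$, let $E_n$ be the set of $y_{1:n}$ such that $T_b>n$ and $n$ is the first index from $n_0$ on with
$$n^\zeta\,\bar p(y_{1:n})>\delta\,p^{\theta_\star}(y_{1:n}).$$
Then $\tilde{\mathbb P}^{\theta_\star}(Y_{1:n}\in E_n)\le\delta^{-1}n^\zeta\int_{E_n}\bar p\,\mathrm d\nu^{\otimes n}$.

For a given $m$, at most one $n$ satisfies $Y_{m+1:m+n}\in E_n$. If $m<\tau$, that $n$ satisfies $n_0\le m+n<\rho$ by Lemma 3(b). The number of $m\in\mathcal M$ with $m<\tau$ is $1$ in case (i) and $\tau\le\rho$ in case (ii). Write $\bar H_S^\theta=\sup_{n\le\rho}|H^\theta_{S,n}|$. Summing (2.3) over $m$ and $n$, and using $\zeta\ge0$, we get
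$$\sum_{n\ge n_0}\tilde{\mathbb P}^{\theta_\star}(Y_{1:n}\in E_n)\le\frac c\delta\sum_S\int_B\mathbb E_\xi^\theta\big[\rho^{\,r-d/2}\,\bar H^\theta_S\,\mathbf 1\{\rho>n_0\}\big]\,\mathrm d\theta. \tag{2.4}$$

By Hölder's inequality,
$$\mathbb E_\xi^\theta\big[\rho^{\,r-d/2}\bar H^\theta_S\big]\le\|\rho\|_r^{\,r-d/2}\,\|\bar H_S^\theta\|_{2r/d}.$$
This is bounded on $B$ by Lemmas 2(b) and 3(b), since $|S|\le d\le 2r$ and $\bar H^\theta_\emptyset=1$. By dominated convergence, the right-hand side of (2.4) tends to zero as $n_0\to\infty$.

It follows that $\limsup_nn^\zeta\bar p(Y_{1:n})/p^{\theta_\star}(Y_{1:n})\le\delta$ almost surely on $\{T_b=\infty\}$. As $\delta$ and $b$ are arbitrary, Lemma 3(a) gives both bounds.

*Step 3: consistency.* Take $F=\{\theta:\operatorname{dist}(\theta,[\theta_\star])\ge\varepsilon\}$. In case (ii), the bound shows that $\hat\theta_n\notin F$ eventually.

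In case (i), the ratio $p^{\theta_\star}(Y_{1:n})/p_\xi^{\theta_\star}(Y_{1:n})$ is a nonnegative martingale under $\tilde{\mathbb P}_\xi^{\theta_\star}$, so it is almost surely bounded. By absolute continuity it is also bounded $\tilde{\mathbb P}^{\theta_\star}$-a.s. Thus $\sup_Fp_\xi^\theta(Y_{1:n})/p^{\theta_\star}_\xi(Y_{1:n})\to0$, and $\hat\theta_{\xi,n}\notin F$ eventually. ∎

**Remark 1.** If $r>d/2$, first derivatives suffice for the consistency statement in (i). Indeed, Morrey's inequality applied to $(L_n^\theta)^{1/(2r)}$ gives (2.2) with $1+\sum_i|H^\theta_{\{i\},n}|^{2r}$ in place of $\sum_S|H^\theta_{S,n}|$. Step 2 then applies with $\zeta=0$, using Lemma 2(b) for $|S|=1$ only.

### 2.3. Construction of the sequential test

The map $\theta\mapsto\pi^\theta$ need not be continuous when $r=1$. We therefore look for a pattern that is rare under $\theta_\star$ and has a fixed chance of appearing after each visit to $C$.

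**Lemma 4.** *Assume (A-1)–(A-3) and let $\theta_0\notin[\theta_\star]$. There exist $\gamma>0$, $\ell\ge1$, a measurable $A\subset\mathsf Y^\ell$ and a box $B\subset\Theta$, which is a neighborhood of $\theta_0$ in $\Theta$, such that*
$$\inf_{\theta\in B}\inf_{z\in C}\mathbb P_z^\theta(Y_{1:\ell}\in A)\ge\gamma,\qquad\mathbb P^{\theta_\star}(Y_{1:\ell}\in A)<\kappa:=\frac\gamma{4M}.$$

*Proof.* Take $m_0,\epsilon,\mu$ from (A-3) at $\theta_0$, and put $\gamma=\epsilon/4$. Invariance gives $\pi^{\theta_0}\ge\epsilon\,\pi^{\theta_0}(C)\,\mu$, so $\tilde{\mathbb P}_\mu^{\theta_0}\ll\tilde{\mathbb P}^{\theta_0}$. Distinct ergodic laws are mutually singular, hence $\tilde{\mathbb P}_\mu^{\theta_0}\perp\tilde{\mathbb P}^{\theta_\star}$.

Approximating a separating event by a cylinder, we find $A'\subset\mathsf Y^{\ell'}$ whose probability is at least $1/2$ under $\tilde{\mathbb P}_\mu^{\theta_0}$ and less than $\kappa$ under $\tilde{\mathbb P}^{\theta_\star}$. Let $\ell=m_0+\ell'$ and $A=\mathsf Y^{m_0}\times A'$. Then $\mathbb P_z^{\theta_0}(Y_{1:\ell}\in A)\ge2\gamma$ for $z\in C$.

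Now change the kernel one step at a time and apply Lemma 2(a). For $z\in C$,
$$\big|\mathbb P_z^{\theta}(Y_{1:\ell}\in A)-\mathbb P_z^{\theta_0}(Y_{1:\ell}\in A)\big|\le|\theta-\theta_0|_1\,\mathbb E_z^{\theta_0}[\Gamma_\ell]\le\ell M\,|\theta-\theta_0|_1 .$$
The last inequality holds because the $\ell$-th return to $C$ cannot occur before time $\ell$. A small enough box $B$ completes the proof. ∎

With this notation, define
$$T_b=\inf\Big\{n\ge\ell:\ \sum_{i=\ell}^n\mathbf 1_A(Y_{i-\ell+1:i})-\kappa n>b\Big\}. \tag{2.5}$$
Under $\tilde{\mathbb P}^{\theta_\star}$, the statistic in (2.5) tends to $-\infty$ by Birkhoff's theorem. It is therefore bounded above, which proves Lemma 3(a). Part (b) is proved in Section A.2.

## 3. Application to hidden Markov models

### 3.1. Definitions and assumptions

The model (2.1) is an HMM when $\Lambda(z;\cdot)=\Lambda(x;\cdot)$ and
$$k^\theta(z;z')=q^\theta(x;x')\,g^\theta(x';y'),$$
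where $Q^\theta(x;\mathrm dx')=q^\theta(x;x')\Lambda(x;\mathrm dx')$ is a Markov kernel and $g^\theta(x';\cdot)$ is a positive probability density. Only the $\mathsf X$-marginal of $\xi$ matters, and we identify $\xi$ with it. The $\mathsf X$-marginal of $\pi^\theta$ is written $\pi_1^\theta$.

**Remark 2.** Suppose that (A-1) holds and $W$ is constant. Suppose also that the return time $\tau$ to some state $o\in\mathsf X$ satisfies $\sup_\theta\mathbb E_o^\theta[\tau^r]<\infty$. Then (A-3) and (A-4) hold with $C=\{o\}\times\mathsf Y$, and $\pi^\theta(C)=1/\mathbb E^\theta_o[\tau]$. If the law of $\tau$ under $\mathbb P^{\theta_\star}_o$ is aperiodic, then every admissible $\xi$ satisfies
$$\big\|\xi(Q^{\theta_\star})^n-\pi_1^{\theta_\star}\big\|_{\rm TV}\to0, \tag{3.1}$$
by the ergodic theorem for aperiodic chains [15, Chapter 13].

### 3.2. Equivalence-class consistency

**Theorem 5.** *Consider an HMM satisfying (A-1)–(A-3) with $r=\max(1,d/2)$. If $\xi$ is admissible and (3.1) holds, then $\hat\theta_{\xi,n}$ is consistent at $\theta_\star$.*

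*Proof.* By Theorem 1(i), we only need $\tilde{\mathbb P}^{\theta_\star}\ll\tilde{\mathbb P}_\xi^{\theta_\star}$. This is known (compare [7, Lemma 7]), and we recall the argument.

Let $\tilde{\mathbb P}_\xi^{\theta_\star}(E)=0$. Let $E_n$ be the set of $y_{n+1:\infty}$ at which the section of $E$ has positive $\nu^{\otimes n}$-measure. Given the hidden path and $Y_{n+1:\infty}$, the vector $Y_{1:n}$ has a positive density. Hence $\mathbb P_\xi^{\theta_\star}(Y_{n+1:\infty}\in E_n)=0$, and
$$\tilde{\mathbb P}^{\theta_\star}(E)\le\mathbb P^{\theta_\star}(Y_{n+1:\infty}\in E_n)\le\big\|\xi(Q^{\theta_\star})^n-\pi_1^{\theta_\star}\big\|_{\rm TV}\to0 .\qquad∎$$

### 3.3. An example with a flat asymptotic log-likelihood

We return to Example 1, with $\Theta=[\underline m,\overline m]\times[\underline a,\overline a]$ and $\underline m>0$. We assume the following.

**(E-1)** $U_1$ and $V_1$ have positive $C^1$ densities $f$ and $h$, and the Fisher informations $\mathcal I(f)=\int f'^2/f$ and $\mathcal I(h)=\int h'^2/h$ are finite.

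**Proposition 6.** *Assume (E-1) and let $\xi$ have finite mean.*

*(i) $\hat\theta_{\xi,n}$ is consistent at every $\theta_\star\in\Theta$.*

*(ii) Suppose that $\varphi=\mathbf 1_{\{0\}}$, that $a_\star=0$, and that $\mathbb P(U_1>u)\ge u^{-\alpha}$ for some $\alpha$ and all large $u$. Then $[\theta_\star]=\{(m,a)\in\Theta:a=0\}$, whereas for every $\theta\in\Theta$,*
$$\frac1n\ln\frac{p_\xi^\theta(Y_{1:n})}{p^{\theta_\star}(Y_{1:n})}\to0,\qquad\tilde{\mathbb P}^{\theta_\star}\text{-a.s.}$$

*Proof.* (i) Here $d=2$ and $r=1$. Take for $\Lambda$ a probability equivalent to Lebesgue measure plus $\delta_0$. The kernel $Q^\theta(x;\cdot)$ has density $f(x'-x+m)$ on $(0,\infty)$ and mass $\int_{-\infty}^{m-x}f$ at $0$. By the Cauchy–Schwarz inequality, the score for $m$ has second moment
$$\int_{m-x}^\infty\frac{f'^2}f+\frac{\big(\int_{-\infty}^{m-x}f'\big)^2}{\int_{-\infty}^{m-x}f}\le\mathcal I(f).$$
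Given $x'$, the score for $a$ has second moment at most $\|\varphi\|_\infty^2\mathcal I(h)$. The mixed term $s^\theta_{\{1,2\}}$ is the product of the two scores. So (A-2) holds with constant $W$.

Choose $u_0>0$ such that $\Delta:=\underline m-\mathbb E[\max(U_1,-u_0)]>0$. Started from $x$, the chain hits $0$ no later than the walk $x+\sum_{i\le n}(\max(U_i,-u_0)-\underline m)$ enters $(-\infty,0]$. Wald's identity gives
$$\mathbb E_x^\theta[\tau]\le(x+u_0+\underline m)/\Delta\qquad\text{for all }x,\theta.$$
This yields (A-1) and the admissibility of $\xi$. Since $Q^\theta(0;\{0\})>0$, Remark 2 and Theorem 5 apply.

(ii) For $a=0$ the observations are i.i.d. with density $h$. For $a\ne0$ their marginal is a nontrivial mixture of $h$ and $h(\cdot-a)$. This differs from $h$, because a density cannot be periodic. So the class is as stated.

The likelihood ratio is a nonnegative martingale, hence almost surely bounded. Keeping only the hidden paths that avoid $0$, we see that it is at least
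$$\mathbb P_\xi^\theta(\tau>n)\ge\mathbb P\big(U_1>(\overline m+1)n\big)\;\mathbb P\Big(\min_{k\le n}\sum_{i=2}^kU_i\ge-n\Big).$$
The last factor tends to $1$ by the strong law. The ratio is thus at least $cn^{-\alpha}$ for large $n$. ∎

In case (ii), any fixed wrong parameter maximizes the log-likelihood up to $o(n)$. The consistency of all such approximate maximizers, which is the conclusion of [7], is therefore false in this model.

## 4. Application to models with a prescribed return-time law

### 4.1. A necessary and sufficient condition

Fix an aperiodic probability $\mathsf p$ on $\{1,2,\dots\}$ with finite mean $\bar\tau$.

**Definition 7.** The class $\mathcal H(d,\mathsf p)$ consists of the HMMs with a $d$-dimensional parameter that satisfy (A-1), satisfy (A-2) with $r=1+d/2$ and constant $W$, and have a state $o$ whose return time has law $\mathsf p$ for every $\theta$.

To treat both estimators at once, we use an index $\iota\in\{0,1\}$ and write $\hat\theta_n^{(0)}=\hat\theta_{\delta_o,n}$ and $\hat\theta_n^{(1)}=\hat\theta_n$.

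**Theorem 8.** *Let $d\ge1$ and $\iota\in\{0,1\}$. The estimator $\hat\theta^{(\iota)}_n$ is consistent at every parameter of every model in $\mathcal H(d,\mathsf p)$ if and only if*
$$\sum_{n\ge1}n^{\iota+d/2}\,\mathsf p(n)<\infty. \tag{4.1}$$

Sufficiency follows from Remark 2, Theorem 5 and Theorem 1(ii), since (A-2) persists when $r$ decreases. Necessity is part (a) of the next result.

**Proposition 9.** *In each of the following cases, $\mathcal H(d,\mathsf p)$ contains a model with countable $\mathsf X$, finite $\mathsf Y$ and $C^\infty$ dependence on $\theta$, which has an interior parameter $\theta_\star$ with $[\theta_\star]=\{\theta_\star\}$ and a neighborhood $\Theta_0$ of $\theta_\star$ with the stated property.*

*(a) If (4.1) fails, then $\tilde{\mathbb P}^{\theta_\star}$-a.s., $\hat\theta_n^{(\iota)}\notin\Theta_0$ for infinitely many $n$.*

*(b) If $\mathsf p(n)\ge cn^{-1-\alpha}$ for all large $n$, with $\alpha<\iota+d/2$, then $\tilde{\mathbb P}^{\theta_\star}$-a.s., $\hat\theta_n^{(\iota)}\notin\Theta_0$ for all large $n$. In this case $g^\theta(x;y)$ can be taken bounded away from zero.*

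For instance, let $\mathsf p(n)\propto n^{-9/4}$. With $d=3$, the conditional MLE can be inconsistent even in probability. With $d=1$, the same is true of the stationary MLE, in a model where the conditional MLE is strongly consistent.

### 4.2. Construction of the model

During a long excursion, the hidden chain estimates $\theta$ by tossing coins and then writes the digits of its estimate in the observations. Whatever digits the data happen to show at that time, some parameter will have predicted them.

Let $\Theta=[\frac18,\frac78]^d$, $\theta_\star=(\frac12,\dots,\frac12)$ and $\mathsf Y=\{0,1\}^d$, with $\nu$ the counting measure. Let $\beta^\theta$ be the law of $d$ independent Bernoulli variables with means $\theta_1,\dots,\theta_d$. Put
$$\Theta_0=\{\theta\in\Theta:\theta_1\le\tfrac58\},\qquad\Theta_1=[\tfrac34,\tfrac78]^d .$$

*The hidden chain.* The states are $o$ and the pairs $(n,u_{1:k})$ with $\mathsf p(n)>0$, $1\le k<n$ and $u_i\in\{0,1\}^d$. We call $k$ the *age*. From $o$, the chain draws $n\sim\mathsf p$. It then appends one independent letter $u_k\sim\beta^\theta$ at each of the steps $k=1,\dots,n-1$, and returns to $o$ at step $n$. The return time has law $\mathsf p$, and the unique invariant law is
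$$\pi_1^\theta(o)=\frac1{\bar\tau},\qquad\pi_1^\theta(n,u_{1:k})=\frac{\mathsf p(n)}{\bar\tau}\prod_{i\le k}\beta^\theta(u_i). \tag{4.2}$$

*The messages.* Let
$$N_j=4^{j+4},\qquad I_j=(9N_j,9N_{j+1}],\qquad\mathsf p_j=\mathsf p(I_j).$$
Since $\bar\tau<\infty$, we can fix $j_0\ge1$ with $\sum_{j\ge j_0}j\,\mathsf p_j<1/2$. For $j\ge j_0$, cut $\Theta_1$ into $2^{dj}$ cubes of side $2^{-j-3}$ and label them bijectively by the words of $\mathsf Y^j$. Integers $0\le m_j\le4j+8$ and noise levels $\epsilon_j\in(0,1)$ will be chosen later.

An excursion of length $n\in I_j$, $j\ge j_0$, carries a message of $m_j+j$ letters. It begins with a *marker*, made of $m_j$ copies of $\mathbf 1=(1,\dots,1)$. It ends with the label of the cube whose interior contains $N_j^{-1}\sum_{i\le N_j}u_i$, or with a fixed word if there is no such cube. The letters are assigned in order to the ages $N_j+1,\dots,N_j+m_j+j$. Note that
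$$m_j+j\le5j+8\le\sqrt{N_{j-1}}. \tag{4.3}$$

*The emissions.* Define positive probabilities $e(x;\cdot)$ on $\mathsf Y$ as follows.

- If $x$ carries a letter $v$ of a message of level $j$, then $e(x;\cdot)=(1-\epsilon_j)\delta_v+\epsilon_j\beta^{\theta_\star}$.
- At the state $o$, $e(o;\cdot)=\beta^{(3/4,\dots,3/4)}$.
- At every other state, $e(x;\cdot)$ is the uniform law $\beta^{\theta_\star}$.

Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on $(-\infty,\frac58]$ and to $0$ on $[\frac34,\infty)$. Set
$$g^\theta(x;y)=w\,\beta^\theta(y)+(1-w)\,e(x;y),\qquad w=\chi(\theta_1)^{d+2}.$$
For $\theta\in\Theta_0$, the observations are i.i.d. with law $\beta^\theta$.

**Lemma 10.** *This model belongs to $\mathcal H(d,\mathsf p)$, and $[\theta_\star]=\{\theta_\star\}$.*

*Proof.* Take $\Lambda=Q^{\theta_\star}$. Each $q^\theta(x;x')$ can be taken equal to $1$ or to some $2^d\beta^\theta(u)$, so $|\partial_Sq^\theta|\le8^dq^\theta$. For $S\ne\emptyset$ we have
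$$|\partial_Sg^\theta|\le c\,\chi(\theta_1)^{d+1},\qquad g^\theta\ge8^{-d}\chi(\theta_1)^{d+2}.$$
Thus $|\partial_Sg^\theta|^{d+2}/(g^\theta)^{d+1}$ is uniformly bounded. Leibniz's rule gives (A-2) with $2r=d+2$ and constant $W$.

No other point of $\Theta_0$ is equivalent to $\theta_\star$. For $\theta\notin\Theta_0$, the first coordinate of $Y_1$ has stationary mean $w\theta_1+(1-w)\bar e$, where $\bar e$ is its mean under $\pi_1^\theta e$. Among all states, only those carrying a letter of a label can have mean below $1/2$. Hence (4.2) gives
$$\bar e-\frac12\ge\frac1{\bar\tau}\Big(\frac14-\frac12\sum_{j\ge j_0}j\,\mathsf p_j\Big)>0.$$
Since also $\theta_1>1/2$, the stationary mean exceeds $1/2$, and $\theta\notin[\theta_\star]$. ∎

### 4.3. Inconsistency

From now on the data are i.i.d. uniform on $\mathsf Y$. Define the likelihood ratio $R_t^\theta$ and a set of times $\mathcal T_j$ by
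$$\begin{aligned}R_t^\theta&=2^{dt}p_o^\theta(Y_{1:t}),&\mathcal T_j&=\{N_j\}&&\text{if }\iota=0,\\ R_t^\theta&=2^{dt}p^\theta(Y_{1:t}),&\mathcal T_j&=\{N_{j-1}+1,\dots,N_j\}&&\text{if }\iota=1.\end{aligned}$$
We say that $s\in\mathcal T_j$ is *marked* if $Y_{s+1}=\dots=Y_{s+m_j}=\mathbf 1$. This holds automatically when $m_j=0$.

Let $\Sigma_t=\sum_{i\le t}(2Y_i-\mathbf 1)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in each coordinate gives
$$\sup_{\theta\in\Theta_0}R_t^\theta\le\exp\big(|\Sigma_t|^2/t\big), \tag{4.4}$$
where $|\cdot|$ is the Euclidean norm. On $\Theta_1$ we have the following lower bound.

**Lemma 11.** *If $j\ge j_0$, $s\in\mathcal T_j$ is marked and $s+m_j+j\le t\le8N_j$, then*
$$\sup_{\theta\in\Theta_1}R_t^\theta\ge\frac{(3/4)^d}{\bar\tau}\,(1-\epsilon_j)^{m_j+j}\;\mathsf p_j\,2^{d(m_j+j)}.$$

*Proof.* Fix the observed word $y_{1:t}$, and let $\theta$ be the center of the cube labeled by $y_{s+m_j+1:s+m_j+j}$. Consider the event that $X_s=(n,u_{1:N_j})$, with $n\in I_j$ and with the mean of $u_{1:N_j}$ in the interior of this cube.

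Each coordinate of that mean has variance at most $4^{-j-5}$, and the cube has half-width $2^{-j-4}$. By Chebyshev's inequality and independence of the coordinates, the mean falls in the cube with probability at least $(3/4)^d$. So the event has probability at least $(3/4)^d\mathsf p_j/\bar\tau$. This follows directly when $\iota=0$, and from (4.2) when $\iota=1$.

On this event, the times $1,\dots,t$ correspond to ages between $1$ and $9N_j$ of a single excursion. Its message is $y_{s+1:s+m_j+j}$ and is assigned to exactly those times. Since $w=0$ on $\Theta_1$, the conditional probability of $y_{1:t}$ is at least $(1-\epsilon_j)^{m_j+j}2^{-d(t-m_j-j)}$. ∎

*Proof of Proposition 9.* Put
$$\omega_j=|\mathcal T_j|\,2^{dj}\,\mathsf p_j,\qquad\mathcal J=\{j\ge j_0:\omega_j\ge2^{-j}\}.$$
Given numbers $1\le c_j\le2^j$, let $m_j$, for $j\in\mathcal J$, be the least nonnegative integer such that
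$$\mathsf p_j\,2^{d(m_j+j)}\ge c_j. \tag{4.5}$$
Set $m_j=0$ for $j\notin\mathcal J$. On $\mathcal J$ we have $\mathsf p_j2^{dj}\ge2^{-j}/N_j=2^{-3j-8}$, so $m_j\le4j+8$ as required. By minimality,
$$m_j=0\qquad\text{or}\qquad|\mathcal T_j|\,2^{-dm_j}>2^{-d}\omega_j/c_j. \tag{4.6}$$

(a) For $n\in I_j$, the quantity $n^{\iota+d/2}$ is comparable to $|\mathcal T_j|2^{dj}$. The failure of (4.1) therefore gives $\sum_{j\in\mathcal J}\min(1,\omega_j)=\infty$. Choose
$$c_j=1+\sum_{i\in\mathcal J,\;i\le j}\min(1,\omega_i),\qquad\epsilon_j=\frac1{2(m_j+j)}.$$
Then $c_j\to\infty$, and $\sum_{j\in\mathcal J}\min(1,\omega_j)/c_j=\infty$ by the Abel–Dini theorem.

For $j\in\mathcal J$ and $s\in\mathcal T_j$, put $v_s=2^{-dm_j}$ and
$$A_s=\{|\Sigma_s|^2\le2ds\}\cap\{s\text{ is marked}\}.$$
By (4.6), $\sum_sv_s=\infty$. Since $\mathbb E|\Sigma_s|^2=ds$, we have $\mathbb P(A_s)\ge v_s/2$. For $s<s'$, either the two markers are disjoint, or the first one covers all the times $s+1,\dots,s'$. Hence
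$$\mathbb P(A_s\cap A_{s'})\le v_{s'}\big(v_s+2^{s-s'}\big).$$
With $G_n=\sum_{s\le n}v_s$, the Kochen–Stone inequality [12] gives
$$\mathbb P(A_s\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{s\le n}\mathbb P(A_s)\big)^2}{\sum_{s,s'\le n}\mathbb P(A_s\cap A_{s'})}\ge\lim_n\frac{G_n^2/4}{G_n^2+3G_n}=\frac14 .$$
This event is invariant under finite permutations of the data. By the Hewitt–Savage law, it has probability one.

On $A_s$, take $t=s+m_j+j$. By (4.3), $|\Sigma_t|\le3\sqrt{dt}$, so (4.4) bounds $R_t^\theta$ by $\mathrm e^{9d}$ on $\Theta_0$. On the other hand, $(1-\epsilon_j)^{m_j+j}\ge1/2$, so Lemma 11 and (4.5) give
$$\sup_{\theta\in\Theta_1}R_t^\theta\ge\frac{(3/4)^d}{2\bar\tau}\,c_j .$$
As $c_j\to\infty$, we have $\hat\theta_t^{(\iota)}\notin\Theta_0$ once $j$ is large.

(b) The hypothesis gives $\delta\in(0,1]$ such that $\omega_j\ge4^{\delta j}$ for all large $j$. Choose $c_j=2^{\delta j}$, and a constant $\epsilon_j=\epsilon$ with $(1-\epsilon)^5\ge2^{-\delta/2}$. The emission probabilities are then bounded away from zero.

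If $m_j=0$, every point of $\mathcal T_j$ is marked. Otherwise, $\mathcal T_j$ contains at least $|\mathcal T_j|/m_j$ points whose markers are disjoint. For large $j$, (4.6) shows that the probability that none of them is marked is at most $\exp(-2^{\delta j-d}/(4j+8))$. By the Borel–Cantelli lemma, almost surely $\mathcal T_j$ has a marked point for all large $j$.

The intervals $[2N_j,8N_j]$ cover all large integers. Lemma 11 and (4.5) thus give $\sup_{\Theta_1}R_t^\theta\ge c\,t^{\delta/4}$ for all large $t$. By (4.4) and the law of the iterated logarithm, $\sup_{\Theta_0}R_t^\theta\le(\ln t)^{3d}$ for all large $t$. The claim follows. ∎

**Remark 3.** The exponent in Theorem 1(i) is also sharp above the threshold. Take $\mathsf p(n)\propto n^{-1-\alpha}$ with $\alpha>\max(1,d/2)$, and let $\iota=0$, $m_j=0$ and $\epsilon_j=1/(2j)$. Lemma 11 gives $\sup_{\Theta_1}R_n^\theta\ge c\,n^{d/2-\alpha}$ for large $n$. Letting $r\uparrow\alpha$ in Theorem 1, we obtain $\sup_{\Theta_1}R_n^\theta=n^{d/2-\alpha+o(1)}$ almost surely.

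## Appendix A. Postponed proofs

We use two standard inequalities for martingale differences $\Delta_i$ with respect to a filtration $(\mathcal F_i)$.

First, let $\sigma^2=\sum_i\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]$. By [4, 5], $\mathbb E\sup_n|\sum_{i\le n}\Delta_i|^p$ is at most $c_p\mathbb E\sigma^p$ for $1\le p\le2$, and at most $c_p(\mathbb E\sigma^p+\sum_i\mathbb E|\Delta_i|^p)$ for $p>2$. Suppose that $(a_i)$ is predictable, $\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[|\varepsilon_i|^{\max(p,2)}\mid\mathcal F_{i-1}]\le1$. After localization, these bounds give
$$\Big\|\sup_n\Big|\sum_{i\le n}a_i\varepsilon_i\Big|\Big\|_p\le c\,\Big\|\Big(\sum_ia_i^2\Big)^{1/2}\Big\|_p,\qquad p\ge1. \tag{A.1}$$

Second, by [2],
$$\mathbb E\Big|\sum_{i\le n}\Delta_i\Big|^p\le2\sum_{i\le n}\mathbb E|\Delta_i|^p,\qquad1\le p\le2. \tag{A.2}$$

### A.1. Proof of Lemma 2

Fix $z$ and write $\lambda=\Lambda(z;\cdot)\otimes\nu$. By (A-2) and the Cauchy–Schwarz inequality, for every measurable $E\subset\mathsf Z$,
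$$\int_E|\partial_Sk^\theta(z;\cdot)|\,\mathrm d\lambda\le W(z)^{|S|/2}\,K^\theta(z;E)^{1/2}. \tag{A.3}$$
Taking $|S|=1$ and $E=\mathsf Z$, and integrating along coordinate segments, proves (a).

Next we show that the $s_S^\theta$ are centered. If $\theta'\to\theta$ along a sequence, then (a) and (A.3) show that the functions $\partial_Sk^{\theta'}/k^\theta$ are uniformly integrable under $K^\theta(z;\cdot)$. By Vitali's theorem, $\theta\mapsto\int\partial_Sk^\theta\,\mathrm d\lambda$ is continuous. By Fubini's theorem, its integral along a segment in a direction $i\in S$ is an increment of $\int\partial_{S\setminus\{i\}}k^\theta\,\mathrm d\lambda$. Since $\int k^\theta\mathrm d\lambda=1$, induction on $|S|$ yields
$$\int s_S^\theta(z;z')\,K^\theta(z;\mathrm dz')=0,\qquad S\ne\emptyset .$$

We prove (b) by induction on $|S|$, dropping $\theta$ from the notation. We have $H_{\emptyset,n}=1$, and $H_{S,0}=0$ for $S\neq\emptyset$. By Leibniz's rule,
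$$H_{S,n}-H_{S,n-1}=\sum_{R\subsetneq S}H_{R,n-1}\,s_{S\setminus R}(Z_{n-1};Z_n).$$
Fix $R\subsetneq S$ and let $u=|S\setminus R|\ge1$. Apply (A.1) with $p=2r/|S|$ and
$$\varepsilon_n=\frac{s_{S\setminus R}(Z_{n-1};Z_n)}{W(Z_{n-1})^{u/2}},\qquad a_n=\mathbf 1\{n\le\rho\}\,H_{R,n-1}\,W(Z_{n-1})^{u/2}.$$
This is allowed by (A-2), because $\max(p,2)\le2r$.

With $\bar H_R=\sup_{n\le\rho}|H_{R,n}|$, we have $\sum_na_n^2\le\bar H_R^2\,\Gamma_\rho^u$. By Hölder's inequality, the contribution of $R$ is at most
$$c\,\big\|\bar H_R\,\Gamma_\rho^{u/2}\big\|_{2r/|S|}\le c\,\|\bar H_R\|_{2r/|R|}\,\|\Gamma_\rho\|_r^{u/2}\le c\,\|\Gamma_\rho\|_r^{|S|/2}.$$
The last step uses the induction hypothesis, or $\bar H_\emptyset=1$. Summing over $R$ completes the proof. ∎

### A.2. Proof of Lemma 3(b)

We use the notation of Lemma 4. All bounds below are uniform in $\theta\in B$.

*Definition of $\rho$.* Let $\tau=\sigma_0<\sigma_1<\cdots$ be the successive positive times at which the chain visits $C$. Put $\rho_i=\sigma_{2\ell i}$, and let $\mathcal G_i$ be the $\sigma$-field of the chain up to time $\rho_i$. For $i\ge1$, define
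$$\eta_i=\Gamma_{\rho_i}-\Gamma_{\rho_{i-1}},\qquad J_i=\sum_{j=2\ell(i-1)}^{2\ell(i-1)+\ell-1}\mathbf 1_A(Y_{\sigma_j+1:\sigma_j+\ell}),\qquad D_i=J_i-\kappa\eta_i .$$
Since $\sigma_j+\ell\le\sigma_{j+\ell}$, the windows counted in $J_i$ end by time $\rho_i$. So all three variables are $\mathcal G_i$-measurable.

By the strong Markov property, (A-3) and Lemma 4,
$$\mathbb E[\eta_i^r\mid\mathcal G_{i-1}]\le(2\ell M)^r,\qquad D_i\le\ell,\qquad\mathbb E[D_i\mid\mathcal G_{i-1}]\ge\gamma\ell-2\kappa\ell M=\frac{\gamma\ell}2. \tag{A.4}$$
Set
$$N=\inf\{i\ge1:D_1+\dots+D_i>b+\kappa\tau\},\qquad\rho=\rho_N .$$

Let $m<\tau$ and suppose that $\rho<\infty$. The windows counted in $J_1,\dots,J_N$ are distinct and lie within the times $m+1,\dots,\rho$. Moreover $\rho\le\tau+\sum_{i\le N}\eta_i$. The statistic in (2.5), computed from $Y_{m+1:\rho}$, is therefore at least
$$\sum_{i\le N}J_i-\kappa\rho\ge\sum_{i\le N}D_i-\kappa\tau>b.$$
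Hence $m+T_b(Y_{m+1:\infty})\le\rho$.

*Moments.* Let $N'=\min(N,n)$, and put
$$\Xi_D=\sum_{i\le N'}\big(D_i-\mathbb E[D_i\mid\mathcal G_{i-1}]\big),\qquad\Xi_\eta=\sum_{i\le N'}\big(\eta_i-\mathbb E[\eta_i\mid\mathcal G_{i-1}]\big).$$
The event $\{i\le N'\}$ belongs to $\mathcal G_{i-1}$, and the summands have bounded conditional $r$-th moments. Using (A.2) if $r\le2$ and (A.1) if $r>2$, we obtain
$$\|\Xi_D\|_r+\|\Xi_\eta\|_r\le c\,\|N'\|_r^{\max(1/r,\,1/2)}. \tag{A.5}$$

By the definition of $N$ and (A.4),
$$\frac{\gamma\ell}2N'+\Xi_D\le\sum_{i\le N'}D_i\le b+\kappa\tau+\ell .$$
If $r=1$, we take expectations and use $\mathbb E[\Xi_D]=0$. If $r>1$, we take $L^r$ norms and use that the exponent in (A.5) is less than one. In both cases, admissibility of $\xi$ bounds $\|N'\|_r$ uniformly in $n$ and $\theta$. In particular, $N$ is almost surely finite. Finally,
$$\|\Gamma_{\rho_{N'}}\|_r\le\|\Gamma_\tau\|_r+2\ell M\,\|N'\|_r+\|\Xi_\eta\|_r\le c .$$
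Letting $n\to\infty$ gives $\sup_{\theta\in B}\mathbb E_\xi^\theta[\Gamma_\rho^r]<\infty$. ∎
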